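\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\let\epsilon\varepsilon

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Universal Steganography Beyond Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stegosystem of Ryabko and Ryabko hides up to $\log n!$ bits in the order of $n$ covertexts. It is perfectly secure for every i.i.d.\ source, and its decoder uses no key and makes no errors. We ask how much one block of $n$ covertexts can carry under these requirements if the sender may draw more covertexts than she sends. For large $n$ and sources of min-entropy at least $\log\log|A|+11\log n$ on a finite alphabet $A$, the answer is $n\log n$ bits, to within $6$ bits. If the message must survive a shuffling of the block, the answer is $\log e-o(1)\approx1.44$ bits per covertext. The stegosystems attaining these rates are not explicit. The gain has a threshold. For fixed large $n$ and $|A|\to\infty$, extra draws help once the min-entropy exceeds $(\log\log|A|)/(n-O(1))$. At $(\log\log|A|)/n$ they do not: in the worst case over such sources nothing survives shuffling, and the limiting rate of Ryabko and Ryabko is exactly optimal.
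\end{abstract}

\section{Introduction}

Alice sends Bob a collection of ordinary items, say $n$ photographs, and wants it to carry a message whose presence Eve cannot detect. The items are called covertexts. They come from a source whose distribution Alice does not know, although Eve may. Alice has two obvious freedoms: she can decide in which order to send her photographs, and she can take more than $n$ of them and decide which to send. This paper is about the value of the second freedom.

Following Cachin \cite{ca}, a stegosystem is called perfectly secure if its output has exactly the distribution of the source. Ryabko and Ryabko \cite{rr} constructed a stegosystem $St_n(A)$ which is perfectly secure for all i.i.d.\ sources on an alphabet $A$ at once. Like the random bit generator of Elias \cite{el}, it rests on the fact that all rearrangements of a block are equally likely. As the min-entropy of the source grows, a block of $n$ letters comes to carry $\log n!-O(1)$ bits (logarithms are binary). The construction was extended to Markov sources in \cite{rr11}. Balado and Haughton \cite{bh} implemented permutation coding efficiently and showed that its rate is optimal among encoders which preserve the histogram of the block.

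Selection among several draws is the usual tool of complexity-theoretic steganography. With a secret key and a small probability of error, it gives a rate which grows as the logarithm of the number of draws per letter \cite{di}. Horel et al.\ \cite{ho} dispense with any pre-shared key or seed, with computational security. To our knowledge, no keyless stegosystem that is perfectly secure for all i.i.d.\ sources was known to put more than $\log n!$ bits into $n$ letters.

We work in the single-block model of \cite[Section 2]{rr09}, allowing the encoder to randomize and to make extra draws. Alice obtains $N\ge n$ independent letters $x^*=x_1\dots x_N$ from a distribution $\mu$ on an alphabet $A$ of finite size $q\ge2$. The hidden text $y^*=y_1y_2\dots$ is a sequence of independent fair bits, independent of $x^*$; one may think of a message encrypted with a one-time pad. From $x^*$, $y^*$ and private randomness she produces a word $X\in A^n$. Bob applies a fixed public map $D$ from $A^n$ to finite binary words. We call this a \emph{universal stegosystem} if, for every $\mu$,
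\begin{itemize}
\item $X$ has the distribution $\mu^n$, and
\item $D(X)$ is a prefix of $y^*$ with probability 1.
\end{itemize}
The prefix may be the empty word $\Lambda$ and, as in \cite{rr09}, its length may depend on $y^*$. When several blocks are sent, each needs freshly encrypted hidden text (see Section~\ref{sec:disc}). The \emph{payload} is the expected length of $D(X)$, and the \emph{rate} is the payload divided by $n$. A stegosystem is \emph{order-free} if $D$ is invariant under permutations of the block, so that Eve cannot destroy the message by shuffling the covertexts. In upper bounds we also admit $N=\infty$, by which we mean that the encoder may depend on $\mu$ in any way. The min-entropy is $H_\infty(\mu)=-\log\max_a\mu(a)$.

Our first result is that selection is worth $\log e$ bits per covertext. For large $n$ and $H_\infty(\mu)\ge\log\log q+11\log n$, the best payload is $n\log n$ to within 6 bits, and the best order-free payload is $\log(n^n/n!)$ to within 4 bits. If Alice has only $N=cn$ draws, for an integer $c\ge2$, the best order-free rate on these sources tends to $(c-1)\log\frac{c}{c-1}$. Thus discarding half of the draws already gives one bit per covertext sent.

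Our second result is that a condition involving $\log\log q$ is necessary. Fix $n$, let $q\to\infty$, and consider the worst source of min-entropy at least $(\log\log q)/\tau$. If $\tau>n-1$, then no universal stegosystem has a larger limiting payload than $St_n(A)$, whatever the number of draws. If $\tau<n-m_0$, where $m_0$ is an absolute constant, there is a positive gain, of at least $(n-\tau)\log e-O(\log n)$ bits. So permuting ceases to be optimal when the min-entropy of the whole block passes about $\log\log q$. The proof of optimality uses a recent theorem of Mubayi \cite{mu} on hypergraphs.

Section~\ref{sec:simple} gives a small order-free stegosystem and an upper bound for all sources. Section~\ref{sec:main} contains the construction which nearly meets this bound. Section~\ref{sec:small} locates the threshold, and Section~\ref{sec:disc} discusses the model and some open problems.

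\section{A simple order-free universal stegosystem}\label{sec:simple}

We begin with an example in which $n=3$ and $N=4$. Let $A=\{0,1,2,3,4\}$ be the vertices of a pentagon, in cyclic order. Bob reads $0$ if the three letters he receives are three consecutive vertices, $1$ if they are distinct but not consecutive, and $\Lambda$ if some letter is repeated.

Alice has four ways to discard one of her draws. If some of them leave a triple which Bob would read as $y_1$, she picks one of these at random. Otherwise she picks at random one of those which leave a repeated letter. She sends the remaining triple in random order. For instance, if $x^*=0134$, she discards $1$ or $3$ when $y_1=0$, and $0$ or $4$ when $y_1=1$.

\begin{claim}
This is an order-free universal stegosystem. It transmits one bit whenever the three letters sent are distinct.
\end{claim}
\begin{proof}
It suffices to check that for each $x^*$ the discarded position is uniformly distributed. Four distinct vertices contain exactly two consecutive triples, so each value of $y_1$ accounts for two positions. If $x^*$ is a rearrangement of $aabc$ with $a,b,c$ distinct, then one value of $y_1$ discards an $a$ and the other discards $b$ or $c$. If $x^*$ has at most two different letters, all four positions are always eligible.
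\end{proof}

With these $n$ and $N$, no order-free stegosystem can ever transmit two bits. To state the general bound, let $T(k,K)$ be the largest product of $k$ non-negative integers with sum $K$. For $K\ge k$ put
$$
G(k,K)=\binom Kk\Big/\,T(k,K),\qquad G(k,\infty)=\frac{k^k}{k!}.
$$
We shall use the inequalities
\begin{equation}\label{eq:G}
\Big(1-\frac{k^2}{2K}\Big)\frac{k^k}{k!}\le G(k,K)\le\frac{k^k}{k!}\le e^k .
\end{equation}
The first follows from $T(k,K)\le(K/k)^k$. For the second, distribute $K$ objects among $k$ groups at random. A given $k$-set meets all the groups with probability $k!/k^k$, and at most $T(k,K)$ sets can do so.

Directly from the definition, every universal stegosystem satisfies
\begin{equation}\label{eq:basic}
\mu^n\{a\in A^n: D(a)\text{ begins with }w\}\le 2^{-|w|}
\end{equation}
for all $\mu$ and all binary words $w$.

\begin{theorem}\label{th:upper}
For a universal stegosystem with $n\le N\le\infty$ draws and every $a\in A^n$,
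$$|D(a)|\le\log n!+\log G(n,N)\le n\log n.$$
If the stegosystem is order-free, then $|D(a)|\le\log G(n,N)$.
\end{theorem}
\begin{proof}
For $N=\infty$ let $\mu$ be the empirical distribution of $a=a_1\dots a_n$. Then $a$ has probability at least $n^{-n}$, and the set of its rearrangements has probability at least $n!/n^n$. Apply (\ref{eq:basic}).

For finite $N$ we use the completeness of the histogram, as in universal simulation \cite{mw}. We may assume that the encoder starts by shuffling $x^*$, since this does not change the joint law of $X$ and $y^*$. Then $p(X=b\mid x^*)$ depends on $x^*$ only through its histogram. So does the probability $p_0(b\mid x^*)$ of getting the word $b$ by sampling $n$ positions of $x^*$ without replacement. For each $b$ the homogeneous polynomial
$$\sum_{x^*}\mu^N(x^*)\big(p(X=b\mid x^*)-p_0(b\mid x^*)\big)$$
in the letter probabilities vanishes on the simplex, hence identically. Different histograms give different monomials, so $p(X=b\mid x^*)=p_0(b\mid x^*)$ for all $x^*$.

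Split the $N$ positions into $n$ groups whose sizes have product $T(n,N)$, and let $x^*$ have the letter $a_i$ throughout the $i$th group. Given this $x^*$, the output is $a$ with probability at least $1/(n!\,G(n,N))$, and is a rearrangement of $a$ with probability at least $1/G(n,N)$. Since $x^*$ has positive probability under the uniform source and is independent of $y^*$, we also have $p(D(X)=D(a)\mid x^*)\le2^{-|D(a)|}$. Both bounds follow.
\end{proof}

\section{General construction}\label{sec:main}

We first reduce the problem to the design of a decoder. Write $n!=\sum_l\alpha_l2^l$ with $\alpha_l\in\{0,1\}$, and let
$$E_n=\frac1{n!}\sum_l l\,\alpha_l2^l .$$
This is the average number of bits which $St_n(A)$ hides in a block of distinct letters; it satisfies $\log n!-2\le E_n\le\log n!$ \cite{rr,rr11}. Fix a total order on $A$.

\begin{claim}\label{cl:enc}
Let $\ell\ge1$, and let $D:A^n\to\{0,1\}^\ell\cup\{\Lambda\}$ be invariant under permutations and equal to $\Lambda$ on words with a repeated letter. Suppose that for all $x^*\in A^N$ and $w\in\{0,1\}^\ell$,
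\begin{equation}\label{eq:cond}
\text{at most } 2^{-\ell}\tbinom Nn \text{ sets of $n$ positions of $x^*$ are decoded as } w .
\end{equation}
Then $D$ is the decoder of an order-free universal stegosystem with $N$ draws. There is also a universal stegosystem with $N$ draws whose payload is larger by at least $(1-n^22^{-H_\infty(\mu)})E_n$, for every $\mu$.
\end{claim}
\begin{proof}
Given $x^*$, let $p_w\le2^{-\ell}$ be the fraction of the $n$-sets of positions which are decoded as $w$. Alice takes $w=y_1\dots y_\ell$. With probability $2^\ell p_w$ she chooses uniformly among the sets decoded as $w$. Otherwise she chooses uniformly among the sets decoded as $\Lambda$; there are such sets whenever some $p_w<2^{-\ell}$. Averaged over $y^*$, every set has probability $1/\binom Nn$, whatever $x^*$ is. Hence the chosen letters, sent in random order, have the law $\mu^n$.

For the second stegosystem, Alice first selects a permutation $\pi$ as in \cite{rr}. The $n!$ permutations are divided into groups of sizes $\alpha_l2^l$. She picks the $l$th group with probability $\alpha_l2^l/n!$ and lets $y_1\dots y_l$ name an element of it. Then $\pi$ is uniform, determines these $l$ bits, and is independent of the remaining ones. She uses the remaining bits to choose $n$ positions as above, sorts the positions by their letters (breaking ties by position), and applies $\pi$. The result is again a uniform sample without replacement. If the letters are distinct, Bob recovers $\pi$ and outputs the $l$ bits followed by $D(X)$; otherwise he outputs $\Lambda$. Distinctness is independent of $\pi$ and has probability at least $1-n^22^{-H_\infty(\mu)}$.
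\end{proof}

Our decoder has a parameter $t$ with $1\le t<n$. Put $m=n-t$, $M=2^\ell$ and $[r]=\{1,\dots,r\}$. There are two ingredients:
\begin{itemize}
\item a colouring of some of the $m$-subsets of $[r]$, the colours being the $M$ words of length $\ell$;
\item a function $h_u:A\to[r]$ for every $t$-subset $u$ of $A$.
\end{itemize}
Given $n$ distinct letters, Bob takes the set $u$ of the $t$ smallest and applies $h_u$ to the other $m$. If the values are distinct and form a coloured set, he outputs its colour. In all other cases he outputs $\Lambda$. The idea of taking a seed from the covertexts themselves appears in \cite{ho}. Here the colouring alone will guarantee (\ref{eq:cond}), and the functions $h_u$ will make the output $\Lambda$ rare.

Consider a list of $|z|=\sum_i z_i$ elements of $[r]$ with histogram $z=(z_1,\dots,z_r)$. The \emph{weight} of an $m$-set $v\subset[r]$ is $z^v=\prod_{i\in v}z_i$, the number of ways to pick $v$ from the list. Let $W(z)$ be the total weight of all $m$-sets, and $W_w(z)$ that of the sets of colour $w$. Clearly $W(z)\le\binom{|z|}m$ and $z^v\le T(m,|z|)$.

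\begin{claim}\label{cl:col}
Let $k$ be a sufficiently large integer, $\epsilon=k^{-2}$ and $r=k^4$. In each of the following cases there is a colouring with $M$ colours which leaves at most a fraction $6\epsilon$ of the $m$-subsets of $[r]$ uncoloured and has the stated property for every colour $w$.
\begin{itemize}
\item[(i)] If $m=k$ and $2^m\le M\le\frac23m^m/m!$, then
$$W_w(z)\le\frac{1-\epsilon/4}M\binom{|z|}m\quad\text{whenever }|z|\ge m^3 .$$
\item[(ii)] If $m\le k$ and $M\le e^k$, then
$$W_w(z)\le\frac{1-\epsilon}M\binom{|z|}m+k^6\,T(m,|z|)\quad\text{whenever }m\le|z|\le k^3 .$$
\end{itemize}
\end{claim}
\begin{proof}
Colour the sets independently, using each colour with probability $(1-2\epsilon)/M$ and no colour with probability $2\epsilon$. If $Y$ is a sum of independent random variables with values in $[0,b]$, then
$$\mathbf Ee^{\epsilon Y/b}\le \exp\big((e^\epsilon-1)\mathbf EY/b\big)\le\exp\big(\epsilon(1+\epsilon)\mathbf EY/b\big).$$
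Hence $Y>(1+\epsilon)\mathbf EY+k^6b$ with probability at most $e^{-k^4}$. There are at most $(r+1)^{k^3}$ histograms with $m\le|z|\le k^3$, and at most $e^k$ colours. So with probability tending to 1 as $k\to\infty$, for all these $z$, all $w$, and both $b=T(m,|z|)$ and $b=k^{-8}T(m,|z|)$,
\begin{equation}\label{eq:light}
\sum_{v\text{ of colour }w,\ z^v\le b}z^v\le\frac{1-\epsilon}M\,W(z)+k^6b .
\end{equation}
By Markov's inequality the uncoloured fraction is at most $6\epsilon$ with probability at least $1/2$. The first value of $b$ now gives (ii).

For (i), we also remove the colour from every set $v$ for which some other set $v'$ of the same colour has $|v\setminus v'|\le8\log m$. A given $v$ is affected with probability at most $(mr+1)^{8\log m}/M\le\epsilon$. The expected uncoloured fraction is therefore at most $3\epsilon$, and removing colours preserves (\ref{eq:light}). Fix an outcome in which (\ref{eq:light}) holds and the uncoloured fraction is at most $6\epsilon$.

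Let $|z|=K=m^3$ and $T=T(m,K)=(K/m)^m$. By (\ref{eq:G}) and the upper bound on $M$,
\begin{equation}\label{eq:T}
T\le\frac3{4M}\binom Km .
\end{equation}
Call $v$ \emph{heavy} if $z^v>m^{-8}T$. If no set is heavy, (\ref{eq:light}) gives $W_w(z)\le(1-\epsilon)\binom Km/M+\epsilon T$, and (\ref{eq:T}) gives the required bound.

Suppose now that $v$ is heavy. We show that each colour contains at most one heavy set, and that the other sets contribute almost nothing. Let $v',v''$ be heavy and $j=|v'\setminus v''|$. Apply the inequality of arithmetic and geometric means to the $2m$ numbers obtained by taking $z_i/2$ twice for $i\in v'\cap v''$ and $z_i$ once for $i$ in the symmetric difference. Their sum is at most $K$, so
$$m^{-16}T^2<z^{v'}z^{v''}\le4^{m-j}\Big(\frac K{2m}\Big)^{2m}=4^{-j}T^2 .$$
Thus $j<8\log m$, and two different heavy sets cannot share a colour.

Next let $\sigma=\sum_{i\notin v}z_i$. From $m^{-8}T<z^v\le((K-\sigma)/m)^m\le Te^{-m\sigma/K}$ we get $\sigma\le8(K/m)\ln m$. By Maclaurin's inequality, the sets with exactly $j$ elements outside $v$ have total weight at most
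$$\binom mj\Big(\frac Km\Big)^{m-j}\frac{\sigma^j}{j!}\le T\,\frac{(8m\ln m)^j}{(j!)^2}.$$
Summing over $j$ gives $W(z)\le T\exp(2\sqrt{8m\ln m})\le\epsilon MT$, because $M\ge2^m$. Together with (\ref{eq:light}) this yields $W_w(z)\le(1+2\epsilon)T$, which is again enough by (\ref{eq:T}).

Finally, $W_w(z)/\binom{|z|}m$ is the probability that $m$ entries sampled from the list without replacement form a set of colour $w$. If $|z|>K$, we may first pass to a random sublist of $K$ entries, so the bound persists.
\end{proof}

The next statement is a version of the fact that a random function extracts randomness from independent weak sources \cite{cg}. We include a proof because our seed is defined through the order, and so is not independent of the other letters.

\begin{claim}\label{cl:hash}
Take a colouring from Claim~\ref{cl:col} with $k\le n$. The functions $h_u$ can be chosen so that $\mu^n\{D=\Lambda\}\le9\epsilon$ for every $\mu$ with
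\begin{equation}\label{eq:H}
H_\infty(\mu)\ge\frac{\log\log q}t+11\log n .
\end{equation}
\end{claim}
\begin{proof}
Let $s=\lceil n^7(\log q)^{1/t}\rceil$. Condition (\ref{eq:H}) implies $q\ge2^{H_\infty(\mu)}\ge n^3s$, so we may assume $q\ge s$. Choose all the values $h_u(a)$ independently and uniformly. A fixed $n$-subset of $A$ is then decoded as $\Lambda$ with probability at most $m^2/r+6\epsilon\le7\epsilon$.

For an $s$-set $S\subset A$, let $F_S$ be the fraction of its $n$-subsets decoded as $\Lambda$. For $a\notin u$, let $c_{u,a}$ be the fraction of its $n$-subsets which contain $a$ and whose $t$ smallest letters form $u$. Changing $h_u(a)$ changes $F_S$ by at most $c_{u,a}$. We have $c_{u,a}\le(n/s)^{t+1}$ and $\sum_{u,a}c_{u,a}=m\le n$. The bounded differences inequality \cite{md} gives
$$
p(F_S>8\epsilon)\le\exp\Big(-\frac{2\epsilon^2}{\sum c_{u,a}^2}\Big)\le\exp\Big(-\frac{2s^{t+1}}{n^{t+6}}\Big)\le e^{-2s\log q}<q^{-s}.
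$$
So we can fix the functions in such a way that $F_S\le8\epsilon$ for every $S$.

Draw $s$ letters from $\mu$, and call a draw \emph{single} if its value occurs only once. The values of the single draws lie in some $s$-set. Hence at most $8\epsilon\binom sn$ sets of $n$ single draws are decoded as $\Lambda$. By symmetry, the probability that the first $n$ draws are all single and are decoded as $\Lambda$ is at most $8\epsilon$. The probability that they are not all single is at most $ns2^{-H_\infty(\mu)}\le n^{-2}\le\epsilon$.
\end{proof}

\begin{theorem}\label{th:main}
There is an absolute constant $m_0\ge3$ with the following property. Let $1\le t<n\le N<\infty$ and $m=n-t$, and suppose that either
\begin{itemize}
\item[(i)] $m\ge m_0$, $N\ge n^4$ and $\lambda=\log(m^m/m!)-2$, or
\item[(ii)] $n\ge m_0$ and $\lambda=\log G(n,N)-t\log e-12\log n$.
\end{itemize}
Then on every finite alphabet there is an order-free universal stegosystem with $N$ draws whose payload is at least $\lambda$ for all $\mu$ satisfying (\ref{eq:H}). There is also a universal stegosystem with $N$ draws whose payload is at least $E_n+\lambda$ for all these $\mu$.
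\end{theorem}
\begin{proof}
We take $m_0$ to be a sufficiently large integer. To check (\ref{eq:cond}) we may assume that $x^*$ is sorted. Fix the first $t$ elements of an $n$-set of positions, and let $j$ be the last of them. If they contain a repeated letter, the decoder outputs $\Lambda$. Otherwise their letters form a $t$-set $u$. The number of completions decoded as $w$ is then at most $W_w(z)$, where $z$ is the histogram of $h_u(x_{j+1}),\dots,h_u(x_N)$ and $|z|=N-j$.

(i) Let $M=2^\ell$ be the largest power of 2 not exceeding $\frac23m^m/m!$, and use Claim~\ref{cl:col}(i). For a uniformly random $n$-set of positions, $N-j<m^3$ requires $m$ of its elements to lie among the last $m^3$ positions. This has probability at most
$$\binom nm\Big(\frac{m^3}N\Big)^m\le\frac1{m!}\le\frac\epsilon{4M}.$$
Given that $N-j\ge m^3$, the set is decoded as $w$ with probability at most $(1-\epsilon/4)/M$. This proves (\ref{eq:cond}). By Claims~\ref{cl:enc} and~\ref{cl:hash} the payload is at least
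$$\ell(1-9m^{-2})\ge\log(m^m/m!)-\log3-O(1/m)\ge\lambda+1/4 .$$

(ii) Alice uses only $N'=\min(N,n^3)$ draws. By (\ref{eq:G}), $\log G(n,N')\ge\log G(n,N)-1$. Put
$$\ell=\lfloor\log G(n,N')-t\log e-11\log n\rfloor\ge\lambda+2 .$$
If $\ell\le0$, the decoder $D\equiv\Lambda$ and the stegosystem $St_n(A)$ already suffice. Otherwise use Claim~\ref{cl:col}(ii) with $k=n$. The number of sets of positions decoded as $w$ is at most
$$\sum_{j=t}^{N'-m}\binom{j-1}{t-1}\Big(\frac{1-\epsilon}M\binom{N'-j}m+n^6\,T(m,N'-j)\Big).$$
Here $\sum_j\binom{j-1}{t-1}\binom{N'-j}m=\binom{N'}n$. Also $\binom{j-1}{t-1}\le\binom jt\le e^tT(t,j)$ by (\ref{eq:G}), and $T(t,j)\,T(m,N'-j)\le T(n,N')$. The sum is therefore at most
$$\frac{1-\epsilon}M\binom{N'}n+n^9e^t\,T(n,N')\le\frac1M\binom{N'}n ,$$
by the choice of $\ell$. This proves (\ref{eq:cond}), and the payload is at least $\ell(1-9n^{-2})\ge\lambda+1/4$.

In both cases the last assertion follows from the second part of Claim~\ref{cl:enc}, since $n^22^{-H_\infty(\mu)}E_n\le n^{-9}E_n\le1/4$.
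\end{proof}

Taking $t=1$ and comparing with Theorem~\ref{th:upper}, we obtain the optimal rates.

\begin{corollary}\label{cor:cap}
Let $n>m_0$, and suppose that the class of sources with $H_\infty(\mu)\ge\log\log q+11\log n$ is not empty. Consider the largest payload that a universal stegosystem can guarantee on this class.
\begin{itemize}
\item[(i)] For $n^4\le N\le\infty$ it lies between $n\log n-6$ and $n\log n$. For order-free stegosystems it lies between $\log(n^n/n!)-4$ and $\log(n^n/n!)$, so that the rate tends to $\log e$ as $n\to\infty$.
\item[(ii)] For every $N\ge n$ it is $\log n!+\log G(n,N)-O(\log n)$, and for order-free stegosystems $\log G(n,N)-O(\log n)$. If $N=cn$ with a fixed integer $c\ge2$, the order-free rate tends to $(c-1)\log\frac c{c-1}$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), use $E_n\ge\log n!-2$ and
$$G(n,\infty)/G(n-1,\infty)=\Big(\frac n{n-1}\Big)^{n-1}<e.$$
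For the limit in (ii), apply Stirling's formula to $G(n,cn)=\binom{cn}n/c^n$.
\end{proof}

Unlike $St_n(A)$, these stegosystems are not claimed to be efficient. The colouring and the functions $h_u$ are only shown to exist, and the encoder of Claim~\ref{cl:enc} inspects all $\binom Nn$ sets of positions.

\section{Optimality of permutations for small min-entropy}\label{sec:small}

In \cite{rr} the limiting payload is reached however slowly the min-entropy tends to infinity. We show that under this weak assumption it cannot be improved. The use of Ramsey's theorem to make a procedure depend only on the order of its inputs goes back to Yao \cite{ya}, and the use of blow-ups to find large almost monochromatic sets is as in Conlon, Fox and Sudakov \cite{cfs}.

We need the theorem of Mubayi \cite{mu} in the case of complete hypergraphs. \emph{For $d\ge n\ge2$ and $\gamma>0$ there is $b>0$ such that the following holds for all large $q$. If an $n$-uniform hypergraph on $q$ vertices contains at least $\gamma q^d$ complete subhypergraphs on $d$ vertices, then there are disjoint vertex sets $V_1,\dots,V_d$, each of size at least $b(\log q)^{1/(n-1)}$, such that any $n$ vertices from $n$ different sets form an edge.}

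\begin{theorem}\label{th:ramsey}
For every $n\ge2$ and $\delta>0$ there is a constant $c$ such that the following holds for all sufficiently large $q$. For every universal stegosystem on $q$ letters, with any $N\le\infty$, there is a source $\mu$ with
$$H_\infty(\mu)\ge\frac{\log\log q}{n-1}-c$$
on which the payload is at most $E_n+\delta$, and at most $\delta$ if the stegosystem is order-free.
\end{theorem}
\begin{proof}
Define the \emph{pattern} of a set $\{a_1<\dots<a_n\}\subset A$ to be the function $\pi\mapsto D(a_{\pi(1)}\dots a_{\pi(n)})$ on permutations. By Theorem~\ref{th:upper} its values have length at most $n\log n$, so the number of possible patterns is bounded by some $\kappa$ depending only on $n$. Choose $d\ge n$ so large that $\theta=d(d-1)\cdots(d-n+1)/d^n$ satisfies
$$\theta>\frac{n!}{n!+1},\qquad(1-\theta)\,n\log n\le\delta .$$
Call a $d$-set \emph{homogeneous} if all its $n$-subsets have the same pattern. By Ramsey's theorem there is $R=R(n,d,\kappa)$ such that every $R$-subset of $A$ contains a homogeneous $d$-set. Double counting gives at least $\binom qd/\binom Rd$ homogeneous $d$-sets. So for large $q$ at least $\gamma q^d$ of them have one and the same pattern $f$, where $\gamma>0$ depends only on $n$ and $\delta$.

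We bound the average length of $f$. Let $k_w$ be the number of permutations $\pi$ for which $f(\pi)$ begins with $w$. Apply (\ref{eq:basic}) to the uniform distribution on a homogeneous $d$-set with pattern $f$. With probability $\theta$ the $n$ letters are distinct, and then their order is uniform. Hence $\theta k_w/n!\le2^{-|w|}$. The integer $k_w2^{|w|}$ is thus less than $n!+1$, which means that $k_w\le\lfloor n!/2^{|w|}\rfloor$. Consequently
$$
\sum_\pi|f(\pi)|=\sum_{j\ge1}\sum_{|w|=j}k_w\le\sum_{j\ge1}2^j\Big\lfloor\frac{n!}{2^j}\Big\rfloor=\sum_{j\ge1}\sum_{l\ge j}\alpha_l2^l=n!\,E_n .
$$
If the stegosystem is order-free, then $f$ has a constant value $w$, so $k_w=n!$ and $w=\Lambda$.

Now apply Mubayi's theorem to the hypergraph of $n$-sets with pattern $f$. We may take the sets $V_1,\dots,V_d$ to be of equal size. The uniform distribution $\mu$ on their union has the required min-entropy, with $c=-\log b$. With probability $\theta$ the letters of $X$ lie in $n$ different sets $V_i$, and in that case $D(X)=f(\pi)$ for a uniformly distributed $\pi$. The remaining outcomes add at most $(1-\theta)n\log n\le\delta$ to the payload.
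\end{proof}

The theorem of \cite{mu} is needed only for the coefficient $1/(n-1)$. The classical theorem of Erd\H os \cite{er} on complete $d$-partite subhypergraphs, applied to the homogeneous $d$-sets with pattern $f$, gives the same statement with $1/(d-1)$ instead. This already shows that $St_n(A)$ is optimal in the limit whenever the guaranteed min-entropy tends to infinity and is $o(\log\log q)$.

Let $C_n(q,H)$ be the supremum, over universal stegosystems on $q$ letters with any number of draws, of the payload guaranteed for all $\mu$ with $H_\infty(\mu)\ge H$. Let $C^\circ_n(q,H)$ be the same quantity for order-free stegosystems.

\begin{corollary}\label{cor:thr}
Fix $n\ge2$ and a real $\tau>0$. Let $H=(\log\log q)/\tau$ and $q\to\infty$.
\begin{itemize}
\item[(i)] If $\tau>n-1$, then $C_n(q,H)\to E_n$ and $C^\circ_n(q,H)\to0$.
\item[(ii)] If $\tau<n-m_0$, then for large $q$ both $C_n(q,H)-E_n$ and $C^\circ_n(q,H)$ are at least $\log(m^m/m!)-2$, where $m=n-\lfloor\tau\rfloor-1$. This number is positive and equals $(n-\tau)\log e-O(\log n)$.
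\end{itemize}
\end{corollary}
\begin{proof}
In (i), for each $\delta$ the source given by Theorem~\ref{th:ramsey} has min-entropy at least $H$ when $q$ is large, while the payload of $St_n(A)$ tends to $E_n$ because $H\to\infty$. In (ii), apply Theorem~\ref{th:main}(i) with $t=\lfloor\tau\rfloor+1$. Since $t>\tau$, condition (\ref{eq:H}) holds for large $q$.
\end{proof}

\section{Discussion}\label{sec:disc}

The order of $n$ distinct covertexts holds about $\log n!$ bits. We have seen that their selection holds about $n\log e$ more when the min-entropy is large enough, and nothing in the worst case when it is too small. The upper bounds concern keyless decoders, and they use security for all i.i.d.\ sources, including those of small entropy. They need not hold if either requirement is dropped.

Some care is needed when many blocks are sent. In our stegosystems the chance of the output $\Lambda$ depends on $y_1\dots y_\ell$, so undelivered bits must not be offered to the next block unchanged. It is enough to encrypt the outstanding plaintext with a fresh part of the pad for each block; the blocks are then independent and each has the law $\mu^n$. Some precaution of this kind is unavoidable beyond $\log n!$ bits. Suppose that, for every $\mu$, the bits of $y^*$ after $D(X)$ are uniform given $X$, as they are in $St_n(A)$. Computing the probability that $y^*$ begins with a long word $y$, we get
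$$\sum_{a:\ D(a)\text{ is a prefix of }y}2^{|D(a)|}\mu^n(a)=1=\Big(\sum_{b\in A}\mu(b)\Big)^n .$$
Comparing coefficients gives $2^{|D(a)|}\le n!$ for every $a$.

Two questions remain open. The first is the exact gain just above the threshold. When $\tau=n/\beta$ with a fixed $\beta>1$, we only know that the gain per letter lies between $(1-1/\beta)\log e-o(1)$ and $\log e+o(1)$. The second is whether the order-free rate $\log e$ can be approached by an explicit stegosystem running in polynomial time.

\begin{thebibliography}{99}
\bibitem{bh} F. Balado, D. Haughton. Asymptotically optimum perfect universal steganography of finite memoryless sources. arXiv:1410.2659.
\bibitem{ca} C. Cachin. An information-theoretic model for steganography. \emph{Information and Computation} 192 (2004), 41--56.
\bibitem{cg} B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \emph{SIAM J. Comput.} 17 (1988), 230--261.
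\bibitem{cfs} D. Conlon, J. Fox, B. Sudakov. Large almost monochromatic subsets in hypergraphs. \emph{Israel J. Math.} 181 (2011), 423--432.
\bibitem{di} N. Dedi\'c, G. Itkis, L. Reyzin, S. Russell. Upper and lower bounds on black-box steganography. arXiv:0806.0837.
\bibitem{el} P. Elias. The efficient construction of an unbiased random sequence. \emph{Ann. Math. Statist.} 43 (1972), 865--870.
\bibitem{er} P. Erd\H os. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2 (1964), 183--190.
\bibitem{ho} T. Horel, S. Park, S. Richelson, V. Vaikuntanathan. How to subvert backdoored encryption: security against adversaries that decrypt all ciphertexts. arXiv:1802.07381.
\bibitem{md} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, Cambridge University Press, 1989, 148--188.
\bibitem{mw} N. Merhav, M. J. Weinberger. On universal simulation of information sources using training data. \emph{IEEE Trans. Inform. Theory} 50 (2004), 5--20.
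\bibitem{mu} D. Mubayi. Large blow-ups of uniform hypergraphs. arXiv:2611.33108.
\bibitem{rr} B. Ryabko, D. Ryabko. Provably secure universal steganographic systems. arXiv:cs/0606085.
\bibitem{rr09} B. Ryabko, D. Ryabko. Using Kolmogorov complexity for understanding some limitations on steganography. arXiv:0901.4023.
\bibitem{rr11} B. Ryabko, D. Ryabko. Constructing perfect steganographic systems. arXiv:0809.1593.
\bibitem{ya} A. C. Yao. Should tables be sorted? \emph{J. ACM} 28 (1981), 615--628.
\end{thebibliography}

\end{document}
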